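# A Short Proof of the Null Distribution of Robust Likelihood-Ratio Tests for Seemingly Unrelated Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear restrictions in a seemingly unrelated regression model can be tested by comparing robust scale estimates of the restricted and the full model. Peremans and Van Aelst (2018) state the asymptotic null distributions of two such statistics, based on the S-scale and on the MM-scale. Here both distributions are derived from one expansion of the minimized loss. The argument covers arbitrary linear restrictions, includes a proof of consistency, and uses no limit distribution of any estimator. The stated limit for the S-scale is established in full. The stated limit for the MM-scale is shown to fail in general, and in particular for the usual bisquare losses. The correct limit is obtained, together with the exact conditions under which the stated one holds.

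KEYWORDS: Likelihood-ratio type test; MM-estimator; Profiled loss; S-estimator

## 1. INTRODUCTION

Regression equations that are observed on the same units often have correlated errors. The seemingly unrelated regression (SUR) model of Zellner (1962) treats $m$ such equations jointly. For the $i$th unit it reads
$$y_i=x_i\beta+\varepsilon_i,\qquad i=1,\ldots,n,$$
where $y_i,\varepsilon_i\in\mathbb R^m$, $\beta\in\mathbb R^p$, and $x_i$ is the $m\times p$ block diagonal matrix whose $j$th row holds the predictors of equation $j$. We consider the hypothesis
$$H_0:R\beta=q,$$
with $R\in\mathbb R^{r\times p}$ of rank $r\geq1$.

Bilodeau and Duchesne (2000) proposed S-estimators for this model. Peremans and Van Aelst (2018), abbreviated PV below, added MM-estimators and two likelihood-ratio type statistics for $H_0$, denoted $\Lambda_{\rm S}$ and $\Lambda_{\rm MM}$. Related tests had been developed for one-way MANOVA (Van Aelst and Willems, 2011) and for linear regression (Salibian-Barrera et al., 2016). A general theory of the estimators themselves is given by Lopuhaä et al. (2022) and Lopuhaä (2025), but it is not needed here.

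Our subject is the main limit theorem of PV, their Theorem 3, according to which each statistic converges to a multiple of $\chi^2_r$. For $\Lambda_{\rm S}$, their proof differentiates an implicitly defined scale twice, in both the coefficients and the shape matrix. It then invokes the asymptotic distribution of the S-estimator and a lemma that links the restricted and unrestricted estimators. That lemma is proved for a single zero restriction, consistency is taken as known, and the case of $\Lambda_{\rm MM}$ is sketched.

We work with the minimum of the loss at a given scale. A difference of two minima is bounded on both sides by evaluating each loss at the shape matrix that is optimal for the other. The shape matrix then cancels, so it needs neither a Hessian nor a rate of convergence. What remains is one Taylor expansion of an explicit average in $\beta$, and it serves for both statistics. Implicit differentiation, the linking lemma and the asymptotic distribution of the estimators all drop out.

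The ingredients have been used before. Two-sided bounds of this kind are familiar from profile likelihood (Murphy and van der Vaart, 2000). Minimizing a local quadratic over the hypothesis goes back to Chernoff (1954), and tests based on the drop in a robust loss were studied by Schrader and Hettmansperger (1980) and Heritier and Ronchetti (1994). It is also classical that an odd score is insensitive to estimation of the scatter; see Yohai (1987) and, for SUR models, Martín (2026). Consistency is obtained by comparing ellipsoids, as in Davies (1987) and Tatsuoka and Tyler (2000).

The expansion also reveals that the assertion of PV about $\Lambda_{\rm MM}$ is false in general. We prove it in every case where it is true, and determine the actual limit in all other cases.

Section 2 defines the statistics. Section 3 states and discusses their limits, and Section 4 concludes. The proofs are in the appendix.

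## 2. ROBUST SCALES AND TESTS FOR THE SUR MODEL

### 2.1 S-estimator of Scale

Let PDS$(m)$ be the set of positive definite symmetric $m\times m$ matrices. We write $|C|$ for the determinant and $\|u\|_C^2=u^\top C^{-1}u$. As in PV, two loss functions $\rho_0$ and $\rho_1$ are used, each with the following properties:

- (C1) $\rho$ is an even function of class $C^2$ with $\rho(0)=0$;
- (C2) for some $c>0$, $\rho$ increases strictly on $[0,c]$ and equals $\rho(c)$ beyond $c$.

The standard example is the bisquare, $\rho(u)=u^2/2-u^4/(2c^2)+u^6/(6c^4)$ for $|u|\le c$. We denote the two cut-off values by $c_0$ and $c_1$, and put $\psi_\ell=\rho_\ell'$ and $w_\ell(u)=\psi_\ell(u)/u$.

**Definition 1.** For $0<\delta_0<\rho_0(c_0)$, the S-scale $\tilde\sigma$ is the infimum of $|C|^{1/(2m)}$ over all $b\in\mathbb R^p$ and $C\in{\rm PDS}(m)$ such that
$$\frac1n\sum_{i=1}^n\rho_0(\|y_i-x_ib\|_C)=\delta_0 .$$

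### 2.2 MM-estimator of Scale

**Definition 2.** For $\delta_1>0$, the MM-scale is $\hat\sigma=\tilde\sigma\sqrt{M/\delta_1}$, where
$$M=\inf\Big\{\frac1n\sum_{i=1}^n\rho_1(\|y_i-x_ib\|_C):\ b\in\mathbb R^p,\ C\in{\rm PDS}(m),\ |C|=\tilde\sigma^{2m}\Big\}.$$

The pairs $(b,C)$ that attain these infima are the S and MM-estimators. Only the values of the infima matter below.

### 2.3 Test Statistics

Imposing $Rb=q$ in Definition 1 gives $\tilde\sigma_r$. Imposing it in Definition 2, with $\tilde\sigma_r$ in place of $\tilde\sigma$, gives $M_r$ and $\hat\sigma_r$. The statistics in equations (8)–(13) of PV are
$$\Lambda_{\rm S}=2nm\ln\frac{\tilde\sigma_r}{\tilde\sigma},\qquad
\Lambda_{\rm MM}=2nm\ln\frac{\hat\sigma_r}{\hat\sigma}=\Lambda_{\rm S}+nm\ln\frac{M_r}{M}.\tag{1}$$

## 3. ASYMPTOTIC RESULTS FOR THE TEST STATISTICS

We adopt the model distribution of PV.

- (M) The pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$, with $x$ independent of $\varepsilon$. The error has density $|\Sigma|^{-1/2}g(\|u\|_\Sigma^2)$ with $g$ strictly decreasing. The matrix $\Omega={\rm E}[x^\top\Sigma^{-1}x]$ is finite and nonsingular.

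PV assume $g'<0$, and the condition on $\Omega$ is implicit in their use of $\Omega^{-1}$.

Put $d=\|\varepsilon\|_\Sigma$. The error distribution determines $\Sigma$ only up to a positive factor, which we fix by the usual consistency convention ${\rm E}[\rho_0(d)]=\delta_0$. Since $\delta_1$ cancels from (1), we may also take $\delta_1={\rm E}[\rho_1(d)]$. For $\ell=0,1$, denote
$$\eta_\ell={\rm E}\Big[\Big(1-\frac1m\Big)w_\ell(d)+\frac1m\psi_\ell'(d)\Big],\qquad
\gamma_\ell={\rm E}[\psi_\ell(d)\,d],\qquad
\alpha_\ell={\rm E}[\psi_\ell^2(d)].$$
These constants are positive (see the appendix). Further, let
$$\lambda_\ell=\frac{\alpha_\ell}{\eta_\ell\gamma_\ell},\qquad
\kappa=\frac{\gamma_1}{2\delta_1},\qquad
\tau=\frac{{\rm E}[\psi_0(d)\psi_1(d)]}{\sqrt{\alpha_0\alpha_1}} .$$
In this notation, Theorem 3 of PV asserts the limit $\lambda_0\chi_r^2$ for $\Lambda_{\rm S}$ and the limit $\lambda_1\chi^2_r$ for $\Lambda_{\rm MM}$.

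**Theorem 1.** *Assume (C1), (C2), (M) and $H_0$. Let $U_0,U_1$ be jointly normal, each $\mathcal N_r(0,I_r)$, with ${\rm Cov}[U_0,U_1]=\tau I_r$. Then*
$$(\Lambda_{\rm S},\Lambda_{\rm MM})\ \overset{d}{\longrightarrow}\ \big(\lambda_0\|U_0\|^2,\ (1-\kappa)\lambda_0\|U_0\|^2+\kappa\lambda_1\|U_1\|^2\big).$$
*In particular,*
$$\Lambda_{\rm S}\ \overset{d}{\longrightarrow}\ \frac{\alpha_0}{\eta_0\gamma_0}\chi_r^2
\qquad\text{and}\qquad
\Lambda_{\rm S}+\frac{\Lambda_{\rm MM}-\Lambda_{\rm S}}{\kappa}\ \overset{d}{\longrightarrow}\ \frac{\alpha_1}{\eta_1\gamma_1}\chi_r^2.\tag{2}$$

The first limit in (2) is the first assertion of PV. The second is the limit that they assign to $\Lambda_{\rm MM}$. It belongs to the statistic obtained when the square root in Definition 2 is replaced by the power $\delta_1/\gamma_1$. The next theorem says when it is also the limit of $\Lambda_{\rm MM}$ itself.

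**Theorem 2.** *Under the same assumptions, $\Lambda_{\rm MM}\overset{d}{\to}\mu_1W_1+\mu_2W_2$, where $W_1,W_2$ are independent $\chi^2_r$ variables and*
$$\mu_1+\mu_2=(1-\kappa)\lambda_0+\kappa\lambda_1,\qquad
\mu_1\mu_2=\kappa(1-\kappa)\lambda_0\lambda_1(1-\tau^2).\tag{3}$$
*If $\kappa=1$ or $\rho_1$ is proportional to $\rho_0$, this limit is $\lambda_1\chi_r^2$. Otherwise it is not a multiple of $\chi_r^2$. The latter case occurs for any two bisquare losses with $c_0\ne c_1$.*

The extra term arises because the two MM-fits use different S-scales. These differ by an amount of order $1/n$, which is the order that the statistic measures. The weight $1-\kappa$ of this term already appears in the second-order influence function of $\Lambda_{\rm MM}$ in Theorem 4 of PV.

For bisquare losses we have $\kappa<1$, so $\lambda_1\chi_r^2$ understates the mean of the limit whenever $\lambda_0>\lambda_1$. This matters for asymptotic p-values. The bootstrap p-values of PV are not computed from the limit law.

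## 4. CONCLUSION

A restriction on the coefficients raises the minimized loss by a quadratic form in the score, and an increase of the log-scale lowers it at rate $\gamma_\ell$. For $\rho_0$ these two effects must cancel, which gives the limit of $\Lambda_{\rm S}$. For $\rho_1$ their difference gives $\Lambda_{\rm MM}-\Lambda_{\rm S}$. Asymptotic inference with the MM-scale should therefore use the weights in (3) or the adjusted statistic in (2).

## APPENDIX

**Standard facts.** Besides the central limit theorem, we use three general facts about i.i.d. random vectors $z_i$. In the last two, $\theta$ ranges over a Euclidean ball centered at $\theta_0$, and $\theta_n$ is any random sequence that tends to $\theta_0$ in probability.

- (F1) The empirical frequencies of the sets $\{\pi>0\}$, with $\pi$ a polynomial of degree at most two, converge to their probabilities, almost surely and uniformly in $\pi$ (Pollard, 1984, Theorem II.14 and Lemma II.18).
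- (F2) If $f(z,\theta)$ is continuous in $\theta$ and ${\rm E}\sup_\theta\|f(z,\theta)\|<\infty$, then $n^{-1}\sum_if(z_i,\theta_n)={\rm E}f(z,\theta_0)+o_p(1)$. This follows from the law of large numbers, because ${\rm E}\sup_{\|\theta-\theta_0\|\le a}\|f(z,\theta)-f(z,\theta_0)\|\to0$ as $a\to0$.
- (F3) If ${\rm E}f(z,\theta)=0$ for all $\theta$, and $f$ is Lipschitz in $\theta$ with a square integrable constant $K(z)$, then $n^{-1/2}\sum_i[f(z_i,\theta_n)-f(z_i,\theta_0)]=o_p(1)$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24).

**Standardization.** Replace $\varepsilon_i$, $x_i$, $b$ and $C$ by
$$\Sigma^{-1/2}\varepsilon_i,\qquad\Sigma^{-1/2}x_i\Omega^{-1/2},\qquad\Omega^{1/2}(b-\beta),\qquad\Sigma^{-1/2}C\Sigma^{-1/2}.$$
Residual distances are preserved and all scales are multiplied by one constant, so (1) is unchanged. The block structure of $x_i$ is lost, but it plays no role. Hence we may assume that $\beta=0$, $\Sigma=I_m$ and ${\rm E}[x^\top x]=I_p$, and that the restriction is $b\in N$ for a linear subspace $N$ of codimension $r$.

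**The profiled loss.** Let $\rho$ be either loss function, and drop the index $\ell$. Write $C=e^{2t}A^{-2}$, where $t$ is the log-scale and $A$ lies in $\mathcal A=\{A\in{\rm PDS}(m):|A|=1\}$. For a linear subspace $L$ of $\mathbb R^p$, put
$$Q_n(b,A,t)=\frac1n\sum_{i=1}^n\rho\big(e^{-t}\|A(\varepsilon_i-x_ib)\|\big),\qquad
V_L(t)=\inf_{b\in L,\,A\in\mathcal A}Q_n(b,A,t).$$
The functions $Q_n$ and $V_L$ are nonincreasing in $t$, and Lipschitz in $t$ with constant $\sup_u u\psi(u)$. A pair $(b,A)\in L\times\mathcal A$ is called a *near-minimizer for $V_L(t)$* if $Q_n(b,A,t)\le V_L(t)+n^{-2}$. One can always be chosen measurably from a countable dense set.

By (C1) and (C2), the function $\varphi(u)=\rho(\|u\|)$ is of class $C^2$ on $\mathbb R^m$, with compactly supported derivatives
$$\nabla\varphi(u)=w(\|u\|)u,\qquad
\nabla^2\varphi(u)=w(\|u\|)I_m+\big(\psi'(\|u\|)-w(\|u\|)\big)\frac{uu^\top}{\|u\|^2},$$
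where $\nabla^2\varphi(0)=\psi'(0)I_m$. Spherical symmetry gives ${\rm E}\nabla^2\varphi(\varepsilon)=\eta I_m$.

Since $g>0$, both $\alpha$ and $\gamma$ are positive. To see that $\eta>0$, write $g(a^2)=\nu((a,\infty))$ for almost all $a>0$, where the measure $\nu$ charges every open interval in $(0,\infty)$. With $\omega$ the area of the unit sphere, Fubini's theorem gives
$$m\eta=\omega\int_0^\infty\big(a^{m-1}\psi(a)\big)'g(a^2)\,da=\omega\int a^{m-1}\psi(a)\,d\nu(a)>0 .$$

The proof of Theorem 1 rests on two lemmas. The first supplies consistency, and the second is the expansion.

**Lemma 1.** *Almost surely, $V_L(t)\to{\rm E}\rho(e^{-t}\|\varepsilon\|)$ uniformly in $t$. If $t_n=o_p(1)$, then near-minimizers for $V_L(t_n)$ tend to $(0,I_m)$ in probability.*

**Proof of Lemma 1.** For $u\ge0$,
$$\rho(u)=\int_0^c1\{u>a\}\,\psi(a)\,da.\tag{4}$$
Hence, by (F1), $Q_n$ converges to $Q={\rm E}Q_n$ almost surely and uniformly in all three arguments.

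For $v\in\mathbb R^m$ and $A\in\mathcal A$, the ellipsoid $\{u:\|A(u-v)\|\le a\}$ has the same volume as the ball $\{u:\|u\|\le a\}$. The density of $\varepsilon$ is strictly larger inside this ball than outside it. So the ellipsoid has strictly smaller probability than the ball, unless $(v,A)=(0,I_m)$. By (4), the function
$$k_t(v,A)={\rm E}\rho(e^{-t}\|A(\varepsilon-v)\|)$$
has its unique minimum at $(0,I_m)$. Since $Q(b,A,t)={\rm E}k_t(xb,A)$, the first claim follows.

The function $k_0$ is continuous, and it tends to $\rho(c)>\delta=k_0(0,I_m)$ as $\|v\|+\|A\|\to\infty$, where $\|A\|$ is the operator norm. Indeed, the probability of the ellipsoid with $a=c$ tends to zero. If $\|A\|\to\infty$, this holds because the ellipsoid lies in a slab of width $2c/\|A\|$. If $A$ stays bounded, then so does $A^{-1}$, and the ellipsoid moves off to infinity with $v$. Thus $k_0-\delta$ is bounded away from zero outside each neighborhood of $(0,I_m)$.

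For any deterministic sequence with $Q(b_j,A_j,0)\to\delta$, it follows that $A_j\to I_m$ and that $xb_j\to0$ in probability. Then $b_j\to0$. Otherwise, along a subsequence bounded away from zero, $b_j/\|b_j\|$ would tend to a unit vector $u$ with $xu=0$ almost surely, whereas ${\rm E}\|xu\|^2=1$.

Finally, near-minimizers for $V_L(t_n)$ satisfy $Q(b_n,A_n,0)=V_L(t_n)+o_p(1)=\delta+o_p(1)$. This gives the second claim. ∎

Let $P_L$ denote the orthogonal projection onto $L$, and put
$$P=I_p-P_N,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^nx_i^\top\nabla\varphi(\varepsilon_i)=O_p(1).$$

**Lemma 2.** *For any random $s_n=o_p(1)$ and $t_n=o_p(1)$,*
$$n\big[V_N(s_n)-V_{\mathbb R^p}(t_n)\big]=\frac{\|PZ_n\|^2}{2\eta}-(\gamma+o_p(1))\,n(s_n-t_n)+o_p(1).\tag{5}$$

**Proof of Lemma 2.** We compare both terms with $V_0:=V_{\{0\}}$, the profiled loss for known $\beta$.

*Taylor expansion.* With $B=e^{-t}A$,
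$$\nabla_bQ_n(0,A,t)=-\frac1n\sum_ix_i^\top B\,\nabla\varphi(B\varepsilon_i),\qquad
\nabla_b^2Q_n(b,A,t)=\frac1n\sum_ix_i^\top B\,\nabla^2\varphi\big(B(\varepsilon_i-x_ib)\big)Bx_i .$$
The terms of the first sum are odd in $\varepsilon_i$, so they have mean zero for every $B$. On $\|B-I_m\|\le1/2$ they vanish unless $\|\varepsilon_i\|\le2c$, so they are Lipschitz in $B$ with a constant proportional to $\|x_i\|$. On the same set, the terms of the second sum are bounded by a multiple of $\|x_i\|^2$. Their mean at $(b,B)=(0,I_m)$ is $\eta I_p$.

Let $(b_n,A_n)\to(0,I_m)$ in probability, and put $h_n=\sqrt n\,b_n$. Taylor's formula, with (F3) for the gradient and (F2) for the Hessian, gives
$$D_n:=n\big[Q_n(b_n,A_n,t_n)-Q_n(0,A_n,t_n)\big]=-(Z_n+o_p(1))^\top h_n+\Big(\frac\eta2+o_p(1)\Big)\|h_n\|^2.\tag{6}$$

*Change of subspace.* The quadratic $-Z_n^\top h+\eta\|h\|^2/2$ is minimized over $L$ at $h=P_LZ_n/\eta$, with value $-\|P_LZ_n\|^2/(2\eta)$. We claim that
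$$n\big[V_L(t_n)-V_0(t_n)\big]=-\frac{\|P_LZ_n\|^2}{2\eta}+o_p(1).\tag{7}$$
We make two choices of $(b_n,A_n)$. By Lemma 1, expansion (6) applies to both.

First take a near-minimizer $(0,A_n)$ for $V_0(t_n)$, and set $h_n=P_LZ_n/\eta$. The left side of (7) is at most $D_n+1/n$, which proves "$\le$".

Next take a near-minimizer $(b_n,A_n)$ for $V_L(t_n)$. Then
$$D_n\le n\big[V_L(t_n)-V_0(t_n)\big]+1/n\le1/n .$$
Since $\eta>0$, (6) forces $h_n=O_p(1)$. Hence $D_n$ is at least the minimum of the quadratic over $L$, up to $o_p(1)$. This proves "$\ge$".

*Change of scale.* Let $(0,A_n)$ and $(0,A_n')$ be near-minimizers for $V_0(t_n)$ and $V_0(s_n)$, respectively. Then
$$Q_n(0,A_n',s_n)-Q_n(0,A_n',t_n)-n^{-2}\ \le\ V_0(s_n)-V_0(t_n)\ \le\ Q_n(0,A_n,s_n)-Q_n(0,A_n,t_n)+n^{-2}.$$
We have $\partial_tQ_n(0,A,t)=-n^{-1}\sum_i\psi(\|B\varepsilon_i\|)\|B\varepsilon_i\|$. The mean value theorem, Lemma 1 and (F2), applied to both bounds, yield
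$$V_0(s_n)-V_0(t_n)=-(\gamma+o_p(1))(s_n-t_n)+O(n^{-2}).\tag{8}$$

Now take (7) for $N$ at $s_n$, subtract (7) for $\mathbb R^p$ at $t_n$, and add $n$ times (8). Since $\|Z_n\|^2-\|P_NZ_n\|^2=\|PZ_n\|^2$, the result is (5). ∎

**Proof of Theorem 1.** Put $s_n=\ln\tilde\sigma_r$ and $t_n=\ln\tilde\sigma$, so that $n(s_n-t_n)=\Lambda_{\rm S}/(2m)$. Write $Z_{n,\ell}$ for $Z_n$ computed with $\rho_\ell$, and let
$$T_\ell=\frac{m\|PZ_{n,\ell}\|^2}{\eta_\ell\gamma_\ell}.$$

*The loss $\rho_0$.* By Definition 1, $s_n$ is the infimum of the feasible values of $t$, meaning those with $Q_n(b,A,t)=\delta_0$ for some $(b,A)\in N\times\mathcal A$. Fix $a>0$. The limit in Lemma 1 is strictly decreasing in $t$ and equals $\delta_0$ at $t=0$. So $V_N(-a)>\delta_0>V_N(a)$ with probability tending to one.

On this event, every feasible $t$ has $V_N(t)\le\delta_0$ and hence exceeds $-a$. Conversely, if $V_N(t)<\delta_0$, the intermediate value theorem provides a feasible value in $(-a,t)$. As $V_N$ is continuous, it follows that $|s_n|\le a$ and $V_N(s_n)=\delta_0$. In the same way, $|t_n|\le a$ and $V_{\mathbb R^p}(t_n)=\delta_0$ with probability tending to one.

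Thus Lemma 2 applies, and the left side of (5) vanishes with probability tending to one. Solving for $n(s_n-t_n)$ gives
$$\Lambda_{\rm S}=T_0+o_p(1).\tag{9}$$

*The loss $\rho_1$.* Now $V_N(s_n)=M_r$ and $V_{\mathbb R^p}(t_n)=M$ by Definition 2. So (5) and (9) give
$$n(M_r-M)=\frac{\gamma_1}{2m}(T_1-T_0)+o_p(1).$$
By Lemma 1, $M\to\delta_1$ in probability. Therefore (1) becomes
$$\Lambda_{\rm MM}=\Lambda_{\rm S}+\frac{nm(M_r-M)}{\delta_1}+o_p(1)=(1-\kappa)T_0+\kappa T_1+o_p(1).\tag{10}$$

*The limit.* Spherical symmetry and ${\rm E}[x^\top x]=I_p$ give ${\rm Cov}[Z_{n,j},Z_{n,\ell}]=m^{-1}{\rm E}[\psi_j(d)\psi_\ell(d)]\,I_p$. The projection $P$ has rank $r$. By the central limit theorem, $(T_0,T_1)$ converges in distribution to $(\lambda_0\|U_0\|^2,\lambda_1\|U_1\|^2)$. With (9) and (10), this proves the theorem. ∎

**Proof of Theorem 2.** The limit of $\Lambda_{\rm MM}$ in Theorem 1 is a sum of $r$ independent copies of a quadratic form in a bivariate normal vector. Diagonalizing this form gives $\mu_1W_1+\mu_2W_2$, where $\mu_1,\mu_2$ are the eigenvalues of
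$$\begin{pmatrix}(1-\kappa)\lambda_0&0\\0&\kappa\lambda_1\end{pmatrix}\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}.$$
The trace and the determinant yield (3).

If $\kappa=1$, the eigenvalues are $\lambda_1$ and $0$. The same holds if $\rho_1$ is proportional to $\rho_0$, because then $\tau=1$ and $\lambda_0=\lambda_1$.

Conversely, suppose that the limit is distributed as $\lambda\chi_r^2$. Equating means and variances gives $\mu_1+\mu_2=\lambda$ and $\mu_1^2+\mu_2^2=\lambda^2$, so $\mu_1\mu_2=0$. By (3), either $\kappa=1$ or $\tau^2=1$. In the second case, equality in the Cauchy–Schwarz inequality makes $\psi_1(d)$ almost surely a constant multiple of $\psi_0(d)$. Since $d$ has a positive density on $(0,\infty)$, the functions $\psi_0$ and $\psi_1$ are proportional, and hence so are $\rho_0$ and $\rho_1$.

Bisquare losses with $c_0\neq c_1$ are not proportional, as their derivatives have different supports. Moreover, for the bisquare,
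$$2\rho_1(u)-u\psi_1(u)=\frac{u^4}{c_1^2}\Big(1-\frac{2u^2}{3c_1^2}\Big)>0\qquad\text{for }0<u\le c_1,$$
and the left side equals $c_1^2/3$ for $u>c_1$. Taking expectations gives $\gamma_1<2\delta_1$, that is, $\kappa<1$. ∎

## REFERENCES

Bilodeau, M. and Duchesne, P. (2000). Robust estimation of the SUR model. *Canadian Journal of Statistics*, 28:277–288.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578.

Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Annals of Statistics*, 15:1269–1292.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *Journal of the American Statistical Association*, 89:897–904.

Lopuhaä, H. P. (2025). Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices. arXiv:2511.05134.

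Lopuhaä, H. P., Gares, V., and Ruiz-Gazen, A. (2022). S-estimation in linear models with structured covariance matrices. arXiv:2208.01939.

Martín, N. (2026). Robust Rao's score tests for the correlation of the errors in seemingly unrelated regressions. arXiv:2612.17820.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *Journal of the American Statistical Association*, 95:449–465.

Peremans, K. and Van Aelst, S. (2018). Robust inference for seemingly unrelated regression models, with supplementary material. arXiv:1801.04716.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

Salibian-Barrera, M., Van Aelst, S., and Yohai, V. J. (2016). Robust tests for linear regression models based on τ-estimates. *Computational Statistics & Data Analysis*, 93:436–455.

Schrader, R. M. and Hettmansperger, T. P. (1980). Robust analysis of variance based upon a likelihood ratio criterion. *Biometrika*, 67:93–101.

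Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Annals of Statistics*, 28:1219–1243.

Van Aelst, S. and Willems, G. (2011). Robust and efficient one-way MANOVA tests. *Journal of the American Statistical Association*, 106:706–718.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, 15:642–656.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368.
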